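# A short proof of the Kantorovich-type convergence criterion for inexact Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the semilocal convergence theorem of Shen and Li for inexact Newton methods in Banach spaces, with the same criterion and the same error bound. The residuals obey a relative control of order $1+\beta$, $0\le\beta\le1$, with forcing terms at most $\eta<1$, and the derivative is Lipschitz continuous on a ball whose closure lies in the domain. The proof consists of one scalar lemma and one induction. It avoids a bound on the steps of the majorizing sequence which is invoked in the original argument and which, as we show, fails for some admissible parameters.

*Keywords:* Nonlinear equation; Inexact Newton methods; Majorizing sequence; Kantorovich-type theorem

## 1. Introduction

Consider the equation
$$F(x)=0, \tag{1.1}$$
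where $F$ is a continuously Fréchet differentiable map from an open subset $D$ of a Banach space $X$ into a Banach space $Y$. Fix $x_0\in D$ with $F'(x_0)$ invertible, and put $\alpha=\|F'(x_0)^{-1}F(x_0)\|$. If $F'(x_0)^{-1}F'$ has Lipschitz constant $\gamma$ on a large enough ball around $x_0$, Kantorovich's theorem [7,8] guarantees that Newton's method converges from $x_0$ whenever $\alpha\gamma\le\frac12$.

When the linear systems in Newton's method are solved only approximately, one obtains the following scheme.

**Algorithm A$[r_n;x_0]$.** For $n=0,1,\dots$:

1. Compute a step $s_n$ with $F'(x_n)s_n=-F(x_n)+r_n$, where $r_n\in Y$ is the residual.
2. Put $x_{n+1}=x_n+s_n$.

The local theory of this method goes back to Dembo, Eisenstat and Steihaug [3] and to Ypma [11]. We are concerned with semilocal convergence under the controls
$$\|F'(x_0)^{-1}r_n\|\le\eta_n\|F'(x_0)^{-1}F(x_n)\|^{1+\beta},\qquad \eta:=\sup_n\eta_n<1, \tag{1.2}$$
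where $\eta_n\ge0$ and $0\le\beta\le1$. Guo [6] treated $\beta=0$. Shen and Li [9, Theorem 3.1] gave a criterion for the whole range of $\beta$ which reduces to Kantorovich's when $\eta=0$. For $\beta=0$ it reads
$$\alpha\gamma\le\frac{(1-\eta)^2}{(1+\eta)\bigl(2(1+\eta)-\eta(1-\eta)^2\bigr)}. \tag{1.3}$$
Other criteria have been obtained by means of recurrent functions [2], weak Lipschitz conditions [10] and restricted convergence domains [1]. Ferreira and Svaiter simplified the proof of Kantorovich's theorem in [4], and in [5] they treated $\beta=0$ for general majorant functions. In the Lipschitz case their criterion is more restrictive than (1.3) for $\eta>0$ (see Section 4). We are not aware of a second proof of the theorem of Shen and Li itself.

The purpose of this paper is to give a simpler one. In [9] the power $1+\beta$ in (1.2) is reduced to a first power, which requires $\|F'(x_0)^{-1}F(x_n)\|$ to stay below a fixed threshold. We show that no threshold is needed for $n\ge1$. The derivative of the auxiliary majorizing function contains a term, discarded in [9], which pays for any excess over it. To use this term one needs only a crude bound that the induction provides at once.

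The criterion and the error bound are unchanged, and no result of [9] is used. We state the condition on the domain with a closed ball. This matters only in the borderline case $\eta=0$, $\alpha\gamma=\frac12$, where an open ball does not suffice (Remark 3.1).

## 2. Preliminaries

We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls, and we use the convention $0^0=1$. Given $\sigma,\lambda>0$, $\theta\ge0$ and $0\le\beta\le1$, the majorizing functions of [9] are defined for $t\ge0$ by
$$\varphi(t)=\frac\sigma2t^2+2^{1-\beta}\theta t^{1+\beta}-(1+\theta)t+\lambda,\qquad \psi(t)=\frac\sigma2t^2+\theta t^{1+\beta}-(1+\theta)t+\lambda. \tag{2.1}$$
The associated sequence and its steps are
$$t_0=0,\qquad t_{n+1}=t_n+h_n,\qquad h_n=-\frac{\varphi(t_n)}{\psi'(t_n)}. \tag{2.2}$$
The next lemma contains all that we need about them.

**Lemma 2.1.** *Suppose that $\varphi$ has a positive zero, and let $t^*$ be the smallest one. Then $\{t_n\}$ is well defined and increases strictly to $t^*$. For each $n\ge0$ we have $\psi'(t_n)<0$ and*
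$$\frac\sigma2h_n^2+\theta h_n^{1+\beta}\le-\psi'(t_{n+1})\,h_{n+1}. \tag{2.3}$$

**Proof.** For $t,u\ge0$, concavity gives $2^{1-\beta}(t+u)^\beta\ge t^\beta+u^\beta$, so that $\varphi'(t+u)\ge\psi'(t)+\sigma u+(1+\beta)\theta u^\beta$. Integrating in $u$, we obtain
$$\varphi(t+u)\ge\varphi(t)+\psi'(t)u+\frac\sigma2u^2+\theta u^{1+\beta}. \tag{2.4}$$
Suppose that $0\le t_n<t^*$, so that $\varphi(t_n)>0$. With $t=t_n$ and $u=t^*-t_n$, (2.4) gives $\varphi(t_n)+\psi'(t_n)(t^*-t_n)<0$. Hence $\psi'(t_n)<0$ and $0<h_n<t^*-t_n$. By induction, $\{t_n\}$ is well defined, increases strictly and stays below $t^*$. Its limit is $t^*$, because $0<\varphi(t_n)\le(1+\theta)h_n\to0$. Finally, (2.4) with $t=t_n$ and $u=h_n$ is (2.3). $\square$

## 3. Kantorovich-type convergence criterion

From now on we assume (1.2) and, to exclude the trivial case, $\alpha>0$. Let $\gamma>0$, and set
$$\nu=1+\eta^{1/(1+\beta)},\qquad \kappa=1+\alpha\gamma\eta(1+\eta). \tag{3.1}$$
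With $c=1+\eta(\alpha^\beta-1)>0$, the parameters in (2.1) are taken to be
$$\sigma=\frac{\gamma\nu}{\kappa c},\qquad\theta=\frac\eta c,\qquad \lambda=\begin{cases}\alpha\nu,&\beta=0,\\ \alpha\nu(1+\theta),&\beta>0.\end{cases} \tag{3.2}$$
In both cases $t_1=h_0=\alpha\nu$. If $\beta>0$, then $\varphi'$ increases strictly from $-(1+\theta)$ to $+\infty$, and we denote its zero by $r_*$. These constants and the criterion below are those with which the proof in [9] works; see (2.7), (3.8) and the line after (3.29) there.

**Theorem 3.1** (Shen and Li [9]). *Suppose that*
$$\alpha\le\begin{cases}\dfrac{(1-\eta)^2}{\gamma(1+\eta)\bigl(2(1+\eta)-\eta(1-\eta)^2\bigr)},&\beta=0,\\[3mm] \min\left\{\dfrac{\sigma r_*^2+2^{2-\beta}\beta\theta r_*^{1+\beta}}{2\nu(1+\theta)},\ \eta^{-1/(1+\beta)}\right\},&\beta>0,\end{cases} \tag{3.3}$$
*where the last entry is $+\infty$ if $\eta=0$. Then $\varphi$ has a smallest positive zero $t^*$. Suppose further that $\overline B(x_0,t^*)\subseteq D$ and*
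$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le\gamma\|x-y\|\quad\text{for all }x,y\in B(x_0,t^*). \tag{3.4}$$
*Then, for any residuals satisfying (1.2), Algorithm A$[r_n;x_0]$ is well defined, $\{x_n\}$ converges to a solution $x^*$ of (1.1), and*
$$\|x_n-x^*\|\le t^*-t_n\quad\text{for each }n\ge0. \tag{3.5}$$

**Proof.** We first read off what is needed from (3.3). For $\beta=0$ it says that $2\sigma\lambda\le(1-\eta)^2$, so the quadratic $\varphi(t)=\frac\sigma2t^2-(1-\eta)t+\lambda$ has a positive zero. For $\beta>0$ it gives
$$\varphi(r_*)=\varphi(r_*)-r_*\varphi'(r_*)=\lambda-\frac\sigma2r_*^2-2^{1-\beta}\beta\theta r_*^{1+\beta}\le0,$$
while $\varphi(0)>0$. Thus Lemma 2.1 applies in both cases. Moreover,
$$1+\eta\alpha^\beta\le\nu,\qquad 1\le\kappa\le1+(\nu-1)\gamma\alpha\nu. \tag{3.6}$$
The first inequality is an equality for $\beta=0$, and follows from $\alpha\le\eta^{-1/(1+\beta)}$ for $\beta>0$. The bounds on $\kappa$ follow from $0\le\eta\le\nu-1$.

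For $n\ge1$ we have $t_n\ge\alpha\nu\ge\alpha$, and so
$$w_n:=(1+\beta)\eta t_n^\beta-\eta\alpha^\beta\ge0.$$
Since $c(1+\theta)=1+\eta\alpha^\beta$, it follows from (3.2) and (3.6) that
$$0<-\kappa c\,\psi'(t_n)=\kappa-\gamma\nu t_n-\kappa w_n\le1-\gamma t_n-w_n\quad\text{for each }n\ge1. \tag{3.7}$$
In particular, $\gamma t_n<1$ for all $n$.

Put $G=F'(x_0)^{-1}F$ and $a_n=\|G(x_n)\|$. We prove by induction that $x_n$ is defined and that
$$\|x_n-x_0\|\le t_n,\qquad \max\{\nu a_n,\ a_n+\eta a_n^{1+\beta}\}\le(1-\gamma t_n)h_n. \tag{3.8}$$
For $n=0$ this holds by (3.6), since $a_0=\alpha$ and $h_0=\alpha\nu$.

Assume (3.8) for some $n$. By (3.4), $\|I-G'(x_n)\|\le\gamma t_n<1$, so the Neumann series shows that $G'(x_n)$ is invertible with $\|G'(x_n)^{-1}\|\le(1-\gamma t_n)^{-1}$. Hence $s_n$ is defined, and (1.2) and (3.8) give
$$\|s_n\|\le\frac{a_n+\eta a_n^{1+\beta}}{1-\gamma t_n}\le h_n. \tag{3.9}$$
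Thus $\|x_{n+1}-x_0\|\le t_{n+1}<t^*$. Applying (3.4) and (1.2) to the identity
$$G(x_{n+1})=\int_0^1\bigl(G'(x_n+\tau s_n)-G'(x_n)\bigr)s_n\,d\tau+F'(x_0)^{-1}r_n,$$
we get
$$a_{n+1}\le\frac\gamma2h_n^2+\eta a_n^{1+\beta}. \tag{3.10}$$

We use (3.10) twice. First, $\nu a_n^{1+\beta}\le(\nu a_n)^{1+\beta}\le h_n^{1+\beta}$ by (3.8). Therefore (3.2), (2.3) and (3.7) yield
$$\nu a_{n+1}\le\kappa c\Bigl(\frac\sigma2h_n^2+\theta h_n^{1+\beta}\Bigr)\le(1-\gamma t_{n+1}-w_{n+1})h_{n+1}, \tag{3.11}$$
and in particular $a_{n+1}\le h_{n+1}$.

Second, each term on the right of (3.10) is at most $h_n$, by $\gamma h_n\le\gamma t_{n+1}<1$ and (3.8). So $a_{n+1}\le2t_{n+1}$. As $2^\beta\le1+\beta$, this gives
$$1+\eta a_{n+1}^\beta\le1+(1+\beta)\eta t_{n+1}^\beta=1+\eta\alpha^\beta+w_{n+1}\le\nu+w_{n+1}. \tag{3.12}$$
By (3.12) and (3.11),
$$\max\{\nu a_{n+1},\ a_{n+1}+\eta a_{n+1}^{1+\beta}\}\le\nu a_{n+1}+w_{n+1}a_{n+1}\le(1-\gamma t_{n+1})h_{n+1},$$
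which completes the induction.

Summing (3.9), we find $\|x_m-x_n\|\le t_m-t_n$ for $m\ge n$. Hence $\{x_n\}$ converges to a point $x^*\in\overline B(x_0,t^*)$, and (3.5) holds. Since $a_n\le h_n\to0$, we have $F(x^*)=0$. $\square$

**Remark 3.1.** The standing assumption on the domain in [9] is that $D$ contains the ball of radius $1/\gamma$ about $x_0$. If $\eta>0$, then $\gamma t_1<1$ and (3.6) give $\kappa<\nu$, and (3.7) gives $\gamma t^*\le\kappa/\nu<1$. If $\eta=0$, then $\gamma t^*=1-\sqrt{1-2\alpha\gamma}$. So that assumption implies ours, except when $\eta=0$ and $\alpha\gamma=\frac12$. In this case the ball must be understood as closed: with $x_0=0$, the function $F(x)=\frac\gamma2x^2-x+\frac1{2\gamma}$ has no zero in $D=(-1/\gamma,1/\gamma)$.

Once (3.6) and the existence of $t^*$ were established, neither (3.1) nor (3.3) was used again in the proof. This gives the following extension.

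**Corollary 3.1.** *Assume (1.2). Let $\nu$ and $\kappa$ be any numbers satisfying (3.6), and define $\sigma,\theta,\lambda$ by (3.2). Suppose that the resulting function $\varphi$ has a smallest positive zero $t^*$, that $\overline B(x_0,t^*)\subseteq D$, and that (3.4) holds. Then $\{x_n\}$ is well defined and converges to a solution $x^*$ of (1.1), and (3.5) holds with the corresponding sequence (2.2).*

For instance, the choice $\nu=1+\eta\alpha^\beta$, $\kappa=1$ satisfies (3.6) without the restriction $\alpha\le\eta^{-1/(1+\beta)}$.

## 4. Concluding remarks

We first compare the proof with that of [9], to which the functions (2.1), the sequence (2.2) and all the constants are due. The bound on $\nu a_n$ in (3.8) is [9, (3.10)]. Inequality (2.4) is a form of [9, (3.35)], and (3.7) without $w_n$ is a form of [9, (3.25)]. The simplification comes from two changes.

- We apply (2.4) at the zero $t^*$ as well as at $t_{n+1}$. The one inequality then gives the convergence of $\{t_n\}$ too, and no monotonicity property of $\varphi/\varphi'$ or of the Newton map of $\varphi$ is required. For the quadratic majorant of the exact Newton method this device appears in [4, Proposition 3]. The same paper uses the normalization $G=F'(x_0)^{-1}F$ and an induction on the pair $\|x_n-x_0\|$, $\|G(x_n)\|$.
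- We retain $w_n$ in (3.7) and cancel it against (3.12). As far as we know, this step is new. It removes the need for the linearization $\eta a_n^{1+\beta}\le\eta^{1/(1+\beta)}a_n$ of [9, (3.40)] for $n\ge1$, and for any bound on $h_n$ in terms of $h_0$. The induction is then the same for every $\beta\in[0,1]$.

Next we compare with [5]. For the majorant $\frac\gamma2t^2-t+\alpha$ and the starting point $x_0$, the tolerance allowed in [5, Theorem 2.1] amounts to
$$\alpha\gamma\le\frac{(1-\eta)^2}{2(1+\eta)^2}.$$
For $0<\eta<1$ this is strictly more restrictive than (1.3). Thus that result does not contain Theorem 3.1, even for $\beta=0$.

Finally, the second change above also closes a gap. The proof in [9] invokes the estimate $h_n\le\lambda/(1+\theta)=h_0$ for $\beta>0$, which is [9, (2.13)]. This is derived from the assertion that $-\varphi/\varphi'$ decreases on $[0,t^*]$. However, if $0<\beta<1$ and $\theta>0$, the derivative $-1+\varphi\varphi''/(\varphi')^2$ tends to $+\infty$ as $t\downarrow0$. The following example shows that the estimate itself can fail. By Section 3, the theorem remains true for such parameters.

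**Example 4.1.** Take $\alpha=1$ and $\eta=\frac34$, so that $c=1$ and $\theta=\frac34$, and let $\beta$ and $\gamma$ tend to $0$ through positive values. Then $\nu\to\frac74$, $\sigma\to0$ and
$$\varphi(t)\to\frac{49}{16}-\frac t4\quad\text{for each }t>0.$$
Since $r_*$ minimizes $\varphi$, we have $\varphi(r_*)\le\varphi(13)<0$ for all small $\beta$ and $\gamma$. As $\alpha\le\eta^{-1/(1+\beta)}$ as well, (3.3) holds for these values. On the other hand, $t_1=h_0=\nu$ and
$$\frac{h_1}{h_0}=\frac{\frac12\sigma\nu+2^{1-\beta}\eta\nu^\beta}{1+\eta-\sigma\nu-(1+\beta)\eta\nu^\beta}\longrightarrow2\eta=\frac32.$$
Hence $h_1>h_0$ for all sufficiently small positive $\beta$ and $\gamma$.
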